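# Can Any Reward Buy Global Reachability? Undecidability for Randomized Subgame-Perfect Route Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the route distribution game of Khoury, Abdallah, Krause and Crichigno, a destination pays its neighbors to spread its route, and they pay their own neighbors in turn. We ask whether a large enough reward always makes the destination globally reachable. We keep the integer rewards, fixed schedule and fixed tie-breaking of that game, and we study subgame-perfect equilibria in which players may randomize. On a tree some reward always suffices. We first construct a graph on which, for every reward and in every such equilibrium, some player is certain to remain without a route. We then prove that it is undecidable whether a given graph admits a sufficient reward, even among graphs of bounded depth. Consequently the minimum sufficient reward, when it exists, has no computable bound in terms of the number of players.

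## 1 Introduction

A prefix announced through the Border Gateway Protocol (BGP) is useful only if the rest of the network agrees to carry it. Khoury et al. [1] model this agreement as a cascade of bilateral contracts. The destination $d$ promises a reward $r_d$ for every player who obtains a route. Each player keeps part of the reward it is promised and offers the rest to its neighbors.

The central quantity of the model is the minimum incentive $r_d^*$, the least reward that supports a spanning tree in equilibrium. In [1] a factorial growth function is derived for the line and, for Nash equilibria, for even rings. General graphs are left open, with the remark that distances in the Internet are short.

**The Question.** Before estimating $r_d^*$ on a general graph, one should know that it exists. This looks harmless. Every sale is profitable, each additional customer is worth a great deal when $r_d$ is large, and competition ought to push more of the reward downstream. Is there always a reward that makes $d$ globally reachable? If not, can we tell from the graph?

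**Our Results.** Pure subgame-perfect equilibria already fail to exist on a ring of six nodes [1]. We therefore allow players to randomize, which restores existence on every graph. Rewards are integers, and the players' tie-breaking orders are part of the graph. In this setting both answers are negative.

1. There is a graph on which every subgame-perfect equilibrium, for every reward, yields a spanning tree with probability zero (Theorem 1).
2. There is a constant $K_0$ such that finiteness of $r_d^*$ is undecidable for graphs of depth at most $K_0$ (Theorem 2). This holds whether a spanning tree is required with probability one or only with positive probability.
3. On those graphs, no computable function of the number of players bounds the finite values of $r_d^*$ (Corollary 1).

Randomization is essential to the second result: for pure subgame-perfect equilibria the same question is decidable (Proposition 1).

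**Related work.** The game of [1] descends from the query incentive networks of Kleinberg and Raghavan [2]. The growth of rewards there was determined for branching processes [2, 3], in which every player has a single supplier.

Price competition on graphs is studied by Blume et al. [4] and by Babaioff et al. [5]. Hajiaghayi and Shin [6] show that approximating an equilibrium of the latter model is PPAD-complete. That result concerns a single game, whereas our question ranges over all rewards for one graph.

Chiesa et al. [7] build logic circuits from BGP routers by configuring their policies. Our players all have the same utility and the same highest-reward policy. Jones [8] obtains undecidable games by writing polynomials into the rules. Here utilities are linear in the offers once the routing tree is fixed, so the arithmetic has to come from the equilibrium itself.

We borrow three ideas. Computing with game gadgets is familiar from Daskalakis et al. [9]. Sellers who have both captive and contested customers randomize their prices, as in Varian [10] and Narasimhan [11], and our comparator is a weighted form of the ring of [1]. Our other two gadgets use limit pricing in the sense of Bain [12].

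## 2 The General Game

Let $G$ be a finite connected graph consisting of $d$ and $n$ players. The *stage* of a player is its distance from $d$, and the *depth* $K$ is the largest stage. The *parents* and *children* of a player are its neighbors at the previous and next stages.

**Assumptions.** We use the fixed-schedule game of [1].

1. Every player at stage 1 has reward $r=r_d$.
2. Stages play in order. The players of one stage move simultaneously, after observing all earlier moves.
3. A player with reward $R\ge1$ offers each child an integer between $0$ and $R-1$, where $0$ means no offer.
4. A player accepts its highest positive offer, which becomes its reward. It breaks ties by a fixed order on its parents. Without an offer it has no route and makes no offers.

**Utility.** A player *carries* itself and all players routed through it. If a player with reward $R$ wins a child by offering $x$, it earns $R-x$ for each player that the child carries. Its *revenue* is the sum of these earnings. The utility in [1] has a further term $R-1$, which is already fixed when the player moves, so we omit it.

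Throughout, *equilibrium* means subgame-perfect equilibrium in behavior strategies. One exists by backward induction, choosing any Nash equilibrium of the stage game at each history. A player *uses* an action if it plays that action with positive probability.

**Definition 1.** The minimum incentive $r_d^*(G)$ is the least $r$ for which some equilibrium gives every player a route with probability one. It is $\infty$ if there is no such $r$.

On a tree, $r_d^*\le(n+1)^{K-1}$. To see this, use strategies that depend only on the reward received. Suppose an offer $x$ reaches all $m$ players in a child's subtree. A parent with reward $R>nx$ then prefers to reach them all, because $(R-x)m>R(m-1)$.

### 2.1 Prices

Define the *price* of a player at stage $k$ with reward $R$ to be $r-k+2-R$. It is $\infty$ if the player has no route. We describe an offer by the price that it would give the child, and call this a *quote*. The rules become:

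- Players at stage 1 have price 1.
- A player at stage $k$ with price $a$ may quote any integer $p\in[a,r-k]$, or $\infty$.
- The lowest finite quote wins, and earns $p-a+1$ for each player that the child carries.

A finite quote is *sure* if it wins whatever the other parents, called the *rivals*, do. Suppose there is one rival, which has price $c$ and is able to quote. Then the largest sure quote, if there is one, is $c$ for the parent with priority and $c-1$ for a parent without it.

A player is *free at* its child $x$ if its revenue from its other children does not depend on its quote to $x$.

**Lemma 1.** Let $u$ have a sure quote to $x$, and let $b$ be the largest one. Suppose every rival is free at $x$. Suppose also that $u$ is free at $x$, or merely that $u$ never uses a quote that is certain to lose. Then in equilibrium $u$ quotes at most $b$, and so wins $x$.

*Proof.* If $u$ is free at $x$, it prefers $b$ to any quote that is certain to lose. So we may assume the weaker hypothesis.

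Let $\bar p$ be the highest quote that $u$ uses, and suppose $\bar p>b$. Since $\bar p$ sometimes wins, every rival uses a quote that loses to $\bar p$, and hence to every quote that $u$ uses. Since $\bar p$ is not sure, some rival has a quote that beats it. Switching to that quote wins $x$ with positive probability, because the players randomize independently. This is a profitable deviation. ∎

In particular, if the parents of a leaf have only leaves as children, the leaf goes to the cheapest parent able to quote.

## 3 Equilibria on Wires, Gadgets and General Graphs

Fix $\varepsilon=10^{-4}$. A price is *near* $\rho$ if it lies within $2\varepsilon r$ of $\rho r$. When parents are listed, the first has priority. A leaf is *private* if it has one parent and *shared* if it has two. All edges join consecutive stages.

Except for Lemma 2(a), the lemmas below assume $r\ge r_0$, where $r_0$ depends only on the depth and on the fixed sizes of the gadgets.

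### 3.1 Passing a Price Along

**Sources.** Take a complete binary tree whose tips are at stage 1 and whose root is at stage $k$. Each of its nodes below stage 1 has two parents, and those parents have no other child. By Lemma 1 the root has price 1. We call the root a *source*. We consider only histories in which all nodes of these trees have price 1, and no deviation by another player affects this.

**Tails.** Let $k\ge2$ be even. A *$k$-tail* below a player $z$ consists of a child of $z$, called the *head*, which has $k$ children. One of these has two children, called the *ends*. Each player in the tail has one parent.

**Wires.** A *relay* of $x$ is a new player whose parents are $x$ and a fresh source with no other child. It is a *copy* if the source has priority, and a *decrement* if $x$ has priority.

A *wire* is a tree of relays in which every decrement is an only child. It starts with a copy of a player that is free at that copy. Each branch ends in a relay whose only child is a heavy copy, defined below. Heavy copies belong to gadgets and not to the wire.

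**Lemma 2.** The following hold in equilibrium.

(a) Let $z$ have reward $R$ and be free at the head of a $k$-tail. The number of tail players with a route is at most 1 if $R\le2$. It is $k+1$ if $3\le R\le k/2+3$, and $k+3$ if $R\ge k/2+4$. The ends have routes only in the last case.

(b) Every copy is won by its source. In a wire, if $x$ has price $a\in[r/10,\,0.8r]$, then a copy of $x$ has price $a$ and a decrement of $x$ has price $a-1$.

Thus a wire transmits a price, but no route passes along it from one gadget into another.

**Heavy players and caps.** Call the parent of $x$ with priority its *owner*, $u$. To make $x$ *heavy*, give it an extra child, the *hub*, with more than $N/\varepsilon$ private leaves, the *ballast* of $x$. Here $N$ counts the descendants of $u$ in the gadget, other than the ballast of $u$ and of its children. These sizes can be fixed from the last stage upward.

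A player $x$ is *capped at $c$* if its only rival parent is a heavy copy of a wire carrying the price $c$. That copy, the *cap*, has no children except $x$ and its own hub.

**Lemma 3.** Let $c\le0.8r$, and let $u$ be the owner of $x$.

(a) Suppose $x$ is heavy and $u$ has price at most $c-r/10$. Suppose the only rival has price $c$ and is free at $x$. If $u$'s quote to $x$ is certain to lose or is below $c-\varepsilon r$, then replacing it by $c$ strictly increases $u$'s revenue, whichever equilibria follow. Hence $u$ wins $x$ at a price in $[c-\varepsilon r,c]$.

(b) Suppose $x$ is capped at $c$, and either $x$ is heavy or $u$ is free at $x$. If $u$'s price is certainly at most $c-r/9$, then the cap has price exactly $c$, and $u$ wins $x$ with a quote of at most $c$.

Lemmas 2 and 3 are proved in Appendix A.

In the gadgets, freeness always holds for the same reason. The other children of the player concerned are hubs, heads of tails, relays, or parents of leaves only, and no two siblings share a leaf. What those children carry is therefore determined by prices that the quote in question does not affect.

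### 3.2 Competition: Three Gadgets

**The level gadget** produces a fixed fraction of $r$. Let $\rho\in\{\frac18,\frac14,\frac38,\frac12,\frac34\}$, $W=10^4\rho$ and $w=10^4-W$.

| Stage | Players |
|---|---|
| $j$ | a source $P$ |
| $j+1$ | twins $q,q'$ whose only parent is $P$; a source $Y$ |
| $j+2$ | $g$ with parents $q,q'$; $s$ with parent $Y$ |
| $j+3$ | $W-1$ private leaves of $s$; $w$ leaves with parents $s,g$ |

The output is a copy that has both twins as rival parents, so it takes the lower of their prices. Let $F$ be the price at which $s$ has reward 2. This is the highest price at which $s$ can serve its leaves.

**Lemma 4.** In every equilibrium, the output lies in $[\rho F-1,\rho F]$ and every player of the level gadget has a route.

The idea is that $P$ charges as much as it can without tempting $Y$ to compete for the shared leaves. The proof is in Appendix B.

**The comparator** tests a nonlinear inequality exactly. It has a parameter $\kappa$ and inputs $c,c_0,c_1,c_2$, in one of two configurations:

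- $\kappa=1$, with $c$ near $\frac12$ and all the $c_i$ near the same $\rho\in\{\frac18,\frac14,\frac38\}$;
- $\kappa=2$, with $c$ near $\frac38$, $c_0$ near $\frac18$, and $c_1,c_2$ near $\frac14$.

In the table, $i$ ranges over $1,2$.

| Stage | Players |
|---|---|
| $j$ | $O$, a heavy copy of a wire carrying $c_0-1$ |
| $j+1$ | heavy twins $q,q'$, owned by $O$ and capped at $c$; $Y_i$, a heavy copy of a wire carrying $c_i$ |
| $j+2$ | $g_i$ with parents $q,q'$; $s_i$, owned by $Y_i$ and capped at $c$ |
| $j+3$ | 2 private leaves of $g_i$; $S-5$ private leaves of $s_i$; 4 leaves with parents $s_i,g_i$ |

The ballast of $q$ has size $A-8$, where $A$ is a large multiple of 3. The ballast of $q'$ has size $2A$, and $S=2A/(3\kappa)$. The output is a copy of $q$. Put
$$
m_i=c-c_i+1\quad(i=0,1,2),\qquad Q=\frac{m_0}{2\kappa}\Big(\frac1{m_1}+\frac1{m_2}\Big).
$$

**Lemma 5.** In every equilibrium, all players of the comparator have routes and the output is $c$ or $c-1$. It is $c$ if $Q<1$ and $c-1$ if $Q>1$. If $Q=1$, each output occurs with certainty in some equilibrium of the gadget.

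The reciprocals in $Q$ come from mixing probabilities. The proof is in Appendix C.

**The switch** is where reachability can fail. Its inputs are $t$ near $\frac12$, $\tau$ near $\frac34$, and $\ell$ near one of $\frac18,\frac14,\frac38$.

| Stage | Players |
|---|---|
| $j$ | a source $D$ |
| $j+1$ | heavy $a_1,\dots,a_4$, owned by $D$ and capped at $t$; a source $V$ |
| $j+2$ | $a_{12}$ with parents $a_1,a_2$; $a_{34}$ with parents $a_3,a_4$; heavy $e_1,e_2$, owned by $V$ and capped at $\tau$; heavy $o$, owned by $V$ and capped at $\ell$; $z$ with parent $V$; a source $Y$ |
| $j+3$ | $g$ with parents $a_{12},a_{34}$; $g'$ with parents $e_1,e_2$; $s$ with parents $Y,z$; the head of a 6-tail below $z$ |
| $j+4$ | 15 private leaves of $s$; 12 leaves with parents $s,g$; 4 leaves with parents $s,g'$ |

The output, if one is needed, is a copy of $o$. Again let $F$ be the price at which $s$ has reward 2. It is also the price at which $z$ has reward 3.

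**Lemma 6.** There is a constant $\varepsilon'>0$ such that the following hold.

(a) In every equilibrium, the price of $o$ lies in $[\ell-\varepsilon r,\ell]$.

(b) If $F-4<2t<F$, then in every equilibrium the ends of the tail certainly have no route.

(c) If $2t=F-4$, then for each integer $X\in[\ell-\varepsilon'r,\ell]$ the gadget has an equilibrium in which, with certainty, $o$ has price $X$ and every player has a route.

In case (b), four more units of reward for $z$ would bring $V$ two new customers. But $z$ would then compete harder for $s$, and $Y$ would find it worthwhile to start a price war that costs $V$ four customers. The proof is in Appendix D.

### 3.3 Growth of Incentives, and Undecidability

Let $\alpha$ be the output of a level gadget with $\rho=\frac12$, and write $F_0$ for that gadget's value of $F$. Place a switch far enough below it, with $F_0-F$ odd. Using decrements, a wire can deliver
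$$
t(F)=\alpha-\tfrac12(F_0-F+1).
$$
Lemma 4 gives
$$
F-3\le2t(F)\le F-1,\qquad\text{with } 2t(F)=F-2\text{ when }F_0\text{ is odd.}\tag{1}
$$

**Theorem 1.** There is a graph on which, for every reward, every equilibrium yields a spanning tree with probability zero.

*Proof.* Feed a switch with $t(F)$ and with the outputs of level gadgets for $\frac34$ and $\frac14$. For $r\ge r_0$, the claim follows from (1) and Lemma 6(b). To exclude smaller rewards, give $d$ one more neighbor, with a $2r_0$-tail below it, and apply Lemma 2(a). ∎

Every spanning tree of this graph has a finite minimum incentive. It is the additional links that make global reachability impossible.

**Theorem 2.** There are a constant $K_0$ and an algorithm that turns any polynomial $\Psi$ with integer coefficients, in any number of variables, into a graph of depth at most $K_0$ with the following properties.

(a) If $\Psi$ has an integer root, then for every sufficiently large reward of a certain parity, some equilibrium yields a spanning tree with probability one.

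(b) Otherwise, for every reward, every equilibrium yields a spanning tree with probability zero.

Hence it is undecidable whether $r_d^*(G)<\infty$, even for graphs of depth at most $K_0$.

The last sentence follows from Matiyasevich's theorem that no algorithm decides whether such a polynomial has an integer root [13]. The construction is in Appendix E. Switches in case (c) guess integers, comparators check equations, and switches in case (b) reject wrong guesses.

**Corollary 1.** No computable function $f$ satisfies $r_d^*(G)\le f(n)$ for all graphs $G$ with $n$ players, depth at most $K_0$ and finite minimum incentive.

*Proof.* For fixed $G$ and $r$, the existence of an equilibrium that spans with probability one is expressed by finitely many polynomial inequalities in the players' probabilities. It is therefore decidable, by Tarski's decision procedure for the real field [14]. Testing all $r\le f(n)$ would decide whether $r_d^*$ is finite. ∎

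The situation is different without randomization.

**Proposition 1.** For every graph, the set of rewards admitting a pure subgame-perfect equilibrium with a spanning outcome is eventually periodic. It is decidable whether this set is empty.

The proof is in Appendix F.

## 4 Discussion

On trees, bounded depth keeps the minimum incentive polynomial in the number of players. Once suppliers compete, bounded depth guarantees neither that the minimum incentive exists nor that it has a computable bound. A guarantee for a class of networks must therefore use more than short distances.

Our graphs are large and finely tuned, and we make no claim that the Internet contains anything like them. The proofs rely on integer rewards, on fixed tie-breaking, and on asking that every player be reached. They do not address Nash equilibria that are not subgame-perfect.

We have not determined the smallest depth at which the minimum incentive can be infinite, or at which its finiteness becomes undecidable. We also do not know whether a large reward always reaches a fixed fraction of the players.

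## References

1. J. Khoury, C. T. Abdallah, K. Krause, J. Crichigno. Route distribution incentives. arXiv:0909.3558, 2009.
2. J. Kleinberg, P. Raghavan. Query incentive networks. FOCS 2005.
3. E. Arcaute, A. Kirsch, R. Kumar, D. Liben-Nowell, S. Vassilvitskii. On threshold behavior in query incentive networks. EC 2007.
4. L. Blume, D. Easley, J. Kleinberg, É. Tardos. Trading networks with price-setting agents. EC 2007.
5. M. Babaioff, B. Lucier, N. Nisan. Bertrand networks. EC 2013.
6. M. Hajiaghayi, S. Shin. Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216, 2026.
7. M. Chiesa, L. Cittadini, G. Di Battista, L. Vanbever, S. Vissicchio. Using routers to build logic circuits: How powerful is BGP? ICNP 2013.
8. J. P. Jones. Some undecidable determined games. Int. J. Game Theory 11, 1982.
9. C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. SIAM J. Comput. 39, 2009.
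10. H. R. Varian. A model of sales. Amer. Econ. Rev. 70, 1980.
11. C. Narasimhan. Competitive promotional strategies. J. Business 61, 1988.
12. J. S. Bain. A note on pricing in monopoly and oligopoly. Amer. Econ. Rev. 39, 1949.
13. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
14. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
15. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. Pacific J. Math. 16, 1966.

## A Proofs of Lemmas 2 and 3

**Lemma 2(a).** A head with reward $R'\ge2$ serves its $k$ children. It offers 2 to the parent of the ends exactly when $3(R'-2)>R'-1$, that is, when $R'\ge3$. So the head carries $1$, $k+1$ and $k+3$ players at rewards $1$, $2$ and at least $3$, respectively.

The offers $1,2,3$ therefore earn $z$ the amounts $R-1$, $(R-2)(k+1)$ and $(R-3)(k+3)$. The second beats the first for $R\ge3$. The third exceeds the second by $2R-k-7$, which is odd and hence never zero. The claim follows.

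**Lemma 2(b).** We show by backward induction that the number of players carried by a relay in a wire is determined by its price. At a price of at least 2 it carries only itself. At price 1 it also carries the run of decrements directly below it.

Assume this for the children of a relay $x$ that lie in the wire. Then $x$ is free at each child, and a heavy copy is an only child in any case. By Lemma 1, each copy is won by its source. A decrement is won by its source if $x$ has price at least 2, and otherwise by $x$ at price 1. This completes the induction.

A source whose largest sure quote is $b>K$ thus earns $b$ by quoting $b$, and at most $\max(K,b-1)$ by quoting less. By Lemma 1 it does not quote more. ∎

**Lemma 3(a).** First, a heavy player with reward $R\ge3$ always has its ballast served. Offering 2 to the hub earns $(R-2)(W+1)$, where $W>N/\varepsilon$ is the size of the ballast. A smaller offer leaves its total revenue at most $(R-1)N$, which is less. If $R\le2$, the ballast cannot be served.

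So $u$'s quote to $x$ does not affect its revenue from its own ballast or from the ballast of its other children. Its revenue from the $N$ remaining descendants lies in $[0,rN]$. The stated replacement raises its revenue from the ballast of $x$ by at least $W\varepsilon r>rN$. Lemma 1 now gives the range of prices.

**Lemma 3(b).** By (a), the source of the cap quotes in $[c-\varepsilon r,c]$. After any such quote, $u$ wins $x$ at no more than the cap's price, by (a) or by Lemma 1. The cap then carries exactly itself, its hub and its ballast. Its source therefore does strictly best by quoting $c$. ∎

## B Proof of Lemma 4

Let $t$ be the largest integer below $\rho F$. Suppose $P$ quotes $t$ to both twins. Then $g$ has price $t$. Since $t(W+w)<WF$, player $Y$ quotes $F$, and $P$ earns $t(w+3)$.

Now let $\alpha\le\alpha'$ be a pair of quotes that $P$ uses. Fix a resulting history at which its expected revenue $\Pi$ is at least $t(w+3)$. Note that $t(w+3)>1000r$. We have $\alpha\le F$, since otherwise $\Pi\le3r$.

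Let $u$ be the cheaper twin, or $q$ if the prices are equal. By Lemma 1, $u$ wins $g$ with a sure quote.

Player $Y$ quotes at most $F$. Let $\theta(p)$ be the probability that $g$ has price at least $p$. A quote $p\le F$ earns $Y$ the amount $p(W+w\theta(p))$. Let $U\ge WF$ be the equilibrium revenue of $Y$, and let $\lambda$ be the probability that $s$ gets the shared leaves. Then
$$
t(w+3)\le\Pi\le\min(\alpha',r)+2\alpha+w\alpha(1-\lambda).\tag{2}
$$

**Step 1: $U=WF$.** Suppose $U>WF$. Then $\theta(\bar p)>0$ for the highest quote $\bar p$ that $Y$ uses. So $u$ uses a quote of at least $\bar p$. That quote never gets the shared leaves, so the equilibrium revenue of $u$ is at most $r$.

Put $x=\alpha+\lceil F/50\rceil$, and let $\eta$ be the probability that $Y$ quotes above $x$. If $\eta>0$, then $x<\bar p$, so $x$ is a sure quote for $u$. It earns at least $w\eta F/50$. Hence $wF\eta\le50r$.

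By quoting $\alpha$, player $Y$ can earn $\alpha(W+w)$. So each quote $p$ that it uses satisfies
$$
p(W+w)-pw(1-\theta(p))\ge\alpha(W+w).
$$
This gives $p\ge\alpha$ and $w\alpha(1-\theta(p))\le10^4(p-\alpha)$. Treating quotes above and below $x$ separately, we obtain
$$
w\alpha(1-\lambda)\le wF\eta+10^4\lceil F/50\rceil\le251r.
$$
Then (2) gives $\Pi\le254r$, a contradiction.

**Step 2: $\alpha\le\rho F$.** Let $p_0$ be the lowest quote that $u$ uses. Player $Y$ can earn $\min(p_0,F)(W+w)$. By Step 1,
$$
\alpha\le p_0\le\rho F\le t+1.
$$

**Step 3: $\alpha\ge t$.** Suppose $\alpha\le t-1$, and put $H=\min(\alpha',r)-t$. By (2),
$$
H\ge w+2+(t-1)w\lambda.\tag{3}
$$
Let $x=t+\lceil H/2\rceil$. Then $x<\alpha'$ and $x\le0.9F$, so $x$ is a sure quote for $u$. It earns at least $(x-\alpha+1)(1+w)\Pr[Y\text{ quotes above }x]$. The quote $p_0$ earns at most $(p_0-\alpha+1)(1+w)$. Since $p_0$ is a best response,
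$$
\Pr[Y\text{ quotes at most }x]\ge\frac{x-p_0}{x-\alpha+1}\ge\frac{H}{3F}.
$$
By Step 1, each quote $p\le0.9F$ that $Y$ uses has $w\theta(p)=W(F-p)/p\ge W/9$. Therefore
$$
(t-1)w\lambda\ge\frac{(t-1)W}{27F}\,H>H,
$$
because $\rho W>156$. This contradicts (3).

Thus $\rho F-1\le t\le\alpha\le\rho F$. Finally, $\alpha'$ is finite, since otherwise $\Pi\le(t+1)(w+2)<t(w+3)$. Both twins, $g$, $s$ and all the leaves therefore have routes. ∎

## C Proof of Lemma 5

By Lemma 3, the prices of $O,Y_1,Y_2$ are at most $c_0-1,c_1,c_2$, and fall short of these values by at most $\varepsilon r$. All caps have price $c$. Player $O$ quotes $\alpha,\alpha'\in[c-\varepsilon r,c]$ to $q,q'$, and $Y_i$ wins $s_i$ at a price of at most $c$. By Lemma 1, all players then have routes.

In Steps 1 and 2, we define $m_i$ and $Q$ from the actual prices of $O,Y_1,Y_2$. Throughout the stated ranges, $m_i\ge0.12r$ and $Q<1.05$. We compare each action of $O$ with $(\alpha,\alpha')=(c,c)$, after which no $g_i$ gets a shared leaf.

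**Step 1: the action $(c-1,c)$.** Here $q$ wins $g_i$. Each of $q$ and $Y_i$ quotes $c$ or $c-1$, to $g_i$ and $s_i$ respectively. Their revenues from these children are as follows.

| | $Y_i$ quotes $c$ | $Y_i$ quotes $c-1$ |
|---|---|---|
| $q$ quotes $c$ | $6,\ \ m_iS$ | $6,\ \ (m_i-1)S$ |
| $q$ quotes $c-1$ | $7,\ \ m_i(S-4)$ | $3,\ \ (m_i-1)S$ |

Since $4m_i>S$, this game has a unique equilibrium. In it, $Y_i$ quotes $c$ with probability $3/4$, and $q$ quotes $c-1$ with probability $S/(4m_i)$. So $g_i$ gets $3S/(4m_i)$ shared leaves in expectation.

Player $O$ earns $m_0$ on each of these leaves. It gives up one unit on each of the other $A$ players that $q$ carries. Its net gain is
$$
\frac{3Sm_0}{4}\Big(\frac1{m_1}+\frac1{m_2}\Big)-A=A(Q-1).\tag{4}
$$

**Step 2: every remaining action is strictly worse than $(c,c)$.** Let $a=\min(\alpha,\alpha')\le c-1$. Let $b$ be the largest sure quote to $g_i$ of the cheaper twin, taking $q$ in a tie. Thus $b=\alpha'$ if $\alpha\le\alpha'$, and $b=\alpha-1$ otherwise. Put
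$$
\Delta=b-a,\qquad J=\lfloor4(\Delta+1)/7\rfloor.
$$
We always have $J\le\Delta$, and $J\le5\Delta/7$ unless $\Delta=1$.

The twin earns at least $3(\Delta+1)$ from $g_i$ by quoting $b$, and at most $7(\Delta+1-h)$ by quoting $b-h$. So it never quotes below $b-J$.

Player $Y_i$ can therefore secure $S(m_i-(c-b+J))$ from $s_i$ by quoting $b-J$. If $g_i$ gets $n_i$ shared leaves in expectation, $Y_i$ earns at most $m_i(S-n_i)$ from $s_i$. Hence $n_i\le S(c-b+J)/m_i$. The gain of $O$ from shared leaves is thus at most
$$
m_0(n_1+n_2)\le\tfrac43AQ\,(c-b+J)<\tfrac75A\,(c-b+J).
$$
Its loss on the other players is at least the last expression:

- If $\alpha'<\alpha$, the loss is at least $2A(c-a)\ge2A(c-b+J)$.
- If $\alpha\le\alpha'$, the loss is at least $A(c-a)+2A(c-b)=3A(c-b)+A\Delta$. This suffices when $\Delta\ne1$, and also when $\Delta=1$ and $b<c$. The remaining case, $\Delta=1$ and $b=c$, is the action of Step 1.

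**Step 3: the sources pass on the inputs exactly.** By Step 2, $O$ uses only $(c,c)$ and $(c-1,c)$. By Step 1, the shared leaves that $g_i$ obtains are then worth less than $r\cdot3S/(4m_i)<7S$ in expectation to any player.

So the source of $Y_i$ can recover less than $7S$ by quoting below $c_i$. It would lose more than $S/\varepsilon$ on the ballast of $Y_i$, so it quotes $c_i$. Likewise, the source of $O$ can gain less than $14S$ by quoting below $c_0-1$, and would lose more than $A/\varepsilon>S/\varepsilon$. So it quotes $c_0-1$.

The quantities $m_i$ and $Q$ therefore take their stated values, and (4) determines the output when $Q\ne1$.

If $Q=1$, let $O$ take the desired one of its two best actions. At the same stage, let the sources make their largest sure quotes, let rival parents quote their own prices, and let hubs be offered 2. By Lemma 3 and the steps above, this is an equilibrium of the stage game whichever equilibria follow. Backward induction completes it to an equilibrium of the gadget. ∎

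## D Proof of Lemma 6

Lemma 3 gives part (a) and shows that the caps have their stated prices. Call an action of $V$ *ordinary* if each of its quotes to $e_1,e_2,o$ is at most the corresponding cap and within $\varepsilon r$ of it. By Lemma 3, $V$ uses only ordinary actions.

Assume for now that $D$ has quoted $t$ to all four children, and that $2t<F$. By Lemma 1, $g$ has price $t$. After an ordinary action, $g'$ has a price in $[\tau-\varepsilon r,\tau]$.

**The response of $Y$.** Let $\varphi$ be the smaller of $F$ and the price of $z$. Player $Y$ quotes some $p\le\varphi$, by Lemma 1 and because a quote above $F$ serves no leaves. Its revenue is
$$
32p\ \text{ if }p\le t,\qquad\text{at most }20p\ \text{ if }t<p\le\tau,\qquad16p\ \text{ if }p>\tau.
$$
Since $20\tau<32t$, there are three cases.

- If $\varphi>2t$, then $Y$ quotes $\varphi$ and takes no shared leaf.
- If $\varphi<2t$, then $Y$ quotes $\min(\varphi,t)$ and takes all the shared leaves. We call this *entry*.
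- If $\varphi=2t$, either response can be sustained. Let each of $g,g'$ be won with the largest sure quote, let the losing parents of $g,g',s$ quote their own prices, and let hubs and the tail receive their optimal offers.

**The choice of $V$.** Consider the action that quotes the caps to $e_1,e_2,o$ and gives $z$ reward 3. Then $\varphi=F$, so there is no entry. Player $V$ earns $T+8F$, where $T$ is the most that an ordinary action can earn through $e_1,e_2,o$.

By Lemma 2(a), $z$ carries at most 2 players at rewards below 3. It carries 8 players at rewards from 3 to 6, and 10 players at rewards of 7 or more. So an ordinary action that gives $z$ a reward of at most 6 earns at most $T+8F$, and strictly less unless that reward is 3. An ordinary action that gives $z$ at least 7 and is followed by entry earns at most
$$
T-4\tau+10(F-4)<T+8F.\tag{5}
$$

**Part (b).** A reward of at least 7 gives $\varphi\le F-4<2t$, and so causes entry. By (5), $V$ gives $z$ reward 3. The ends have no route, and there is no entry.

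It remains to check the move of $D$. By quoting $t$ four times, it earns $t$ on every one of its descendants. By Lemma 3 it never quotes above $t$, and any lower quote earns strictly less. So $D$ acts as we assumed.

**Part (c).** Let $C$ be the number of players that $o$ carries, and put $\varepsilon'=\min(\varepsilon,1/C)$. Prescribe that $V$ quotes $\tau,\tau,X$ to $e_1,e_2,o$ and gives $z$ reward 7. At the same stage, the caps and the $a_i$ quote their own prices and offer their hubs 2.

Reward 7 makes $\varphi=2t$. Select the continuation without entry after the prescribed action. Select entry after every other ordinary action with reward 7. Higher rewards cause entry in any case.

The prescribed action earns
$$
T-C(\ell-X)+10(F-4)\ge T-r+10(F-4)>T+8F.
$$
Every other ordinary action earns at most $T+8F$. By Lemma 3(a), an action that is not ordinary earns less than some ordinary one. So $V$ does not deviate.

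As in part (b), $D$ quotes $t$ to all four children. Every player then has a route, and $o$ has price $X$. ∎

## E Proof of Theorem 2

**Equations.** Using $(x+y)^2=x^2+y^2+2xy$, rewrite $\Psi=0$ as a system of equations of the forms $x=1$, $x+y=z$ and $x^2=y$.

Introduce a parameter $M>0$ and an unknown $u$ with $u^2=M\cdot1$. Replace each equation $x^2=y$ by
$$
v^2=My,\qquad(v+u)^2=My',\qquad y'=y+2x+1,\tag{6}
$$
with new unknowns $v,y'$. These equations give $uv=Mx=u^2x$. Since $u\ne0$, we get $v=ux$ and $y=x^2$.

After adding auxiliary unknowns, we have a system $\Sigma(M)$ of equations of the forms
$$
x=1,\qquad x+y=z,\qquad x^2=My.
$$
If $\Sigma(M)$ has an integer solution for some $M>0$, then $\Psi$ has a root. Conversely, a root of $\Psi$ gives a solution of $\Sigma(u^2)$ for every $u\ge1$, with all entries $O(u)$.

**Layout.** The graph has five bands, joined by wires:

1. the five level gadgets;
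2. switches that act as variables;
3. comparators with $\kappa=2$;
4. comparators with $\kappa=1$;
5. switches that act as tests.

Place both bands of switches so that $F_0-F$ is odd. Make the gap after the first band long enough for the decrements that produce $t(F)$ and $t(F)-1$. This is possible because their number is half the length of the gap plus a constant.

A relay may have any number of copies, so the depth $K_0$ does not depend on $\Psi$, and neither does $r_0$. As in Theorem 1, give $d$ a further neighbor with a $2r_0$-tail.

**Variables.** For $i=1,2,3$, a *variable of level $i$* is the output of a switch with $t=t(F)-1$. Its inputs $\tau$ and $\ell$ come from the level gadgets for $\frac34$ and $\frac i8$. By Lemmas 4, 5 and 6(a), every gadget below receives inputs in its required range, in every equilibrium.

**Inequalities.** Let $X$ and $X'$ be prices near the same level. To *assert* $X\ge X'$, use a comparator with $\kappa=1$, $c=t(F)$, $c_0=X'$ and $c_1=c_2=X$. Feed its output, as the input $t$, to a test switch with that value of $F$. The other inputs of this switch come from level gadgets.

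Here $Q\ge1$ exactly when $X\ge X'$. If the outcome is spanning, then by (1) and Lemma 6(b) the comparator's output is $t(F)-1$. By Lemma 5, $X\ge X'$.

**The basic relation.** Let $c,c_0,c_1,c_2$ be variables of levels $3,1,2,2$. Write $\Phi(c,c_0,c_1,c_2)$ for the equation
$$
m_0(m_1+m_2)=4m_1m_2,
$$
which says that $Q=1$ for $\kappa=2$. To assert it, feed these variables to two comparators, with outputs $o_1,o_2$. Then assert $o_1\ge c$ and $c-1\ge o_2$. By Lemma 5, these force $Q\le1$ and $Q\ge1$.

**Arithmetic.** Take variables $B_1,B_2,B_3$ of levels $1,2,3$, and assert $\Phi(B_3,B_1,B_2,B_2)$. With $M=B_3-B_2+1>0$, this says that $B_3-B_1+1=2M$. Write every other variable of level $i$ as $B_i$ plus an *offset*. Substitution gives
$$
\Phi(B_3+\xi,\,B_1+\eta,\,B_2+\zeta,\,B_2+\zeta)\iff\xi+\eta=2\zeta,\tag{7}
$$
$$
\Phi(B_3,\,B_1+\eta,\,B_2+\zeta,\,B_2-\zeta)\iff M\eta=2\zeta^2.\tag{8}
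$$
Represent each unknown $x$ of $\Sigma$ by the offset of a variable of level 2. Using (7) with $\xi=0$ or $\eta=0$, add variables of levels 1 and 3 whose offsets must equal $2x$. The three kinds of equation are then imposed as follows.

- For $x=1$, assert both inequalities between $B_2$ and a decrement of the variable for $x$.
- For $x+y=z$, assert (7) with $(\xi,\eta,\zeta)=(2x,2y,z)$.
- For $x^2=My$, use an addition to obtain a variable with offset $-x$. Then assert (8) with $(\eta,\zeta)=(2y,x)$.

**Proof of (b).** Suppose some equilibrium has a spanning play of positive probability. The tail below $d$'s extra neighbor forces $r\ge r_0$. The game is finite, so every conclusion that holds with probability one holds along this play. All the assertions are therefore true on it. The offsets solve $\Sigma(M)$ with $M>0$, and so $\Psi$ has a root.

**Proof of (a).** Fix a root of $\Psi$. There is an integer $L$ such that, for every $u\ge1$, the corresponding solution of $\Sigma(u^2)$ needs only offsets of absolute value at most $Lu$. Let $r$ be large with $F_0$ odd, and set
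$$
u=\lfloor\sqrt{r/8}\rfloor-L-1,\qquad M=u^2,\qquad(B_1,B_2,B_3)=(M,\,2M,\,3M-1).
$$
Then $2(L+1)u\le r/8-M=O(\sqrt r)$. The level gadget for $\frac i8$ outputs $ir/8-O(1)$. So the intended value of each variable lies below its input $\ell$, by $O(\sqrt r)\le\varepsilon'r$.

For each gadget and each possible vector of inputs, fix an equilibrium of the gadget on its own. We regard all inputs as arriving at the gadget's first stage, and count the rest of the incoming wires as part of the gadget. At the intended inputs, choose these equilibria as follows.

- A variable switch has $2t=F-4$ by (1). Lemma 6(c) lets it output its intended value with all its players reached.
- A comparator with $\kappa=2$ has $Q=1$. Lemma 5 lets us take $o_1=c$ and $o_2=c-1$.
- A comparator with $\kappa=1$ then has $Q\ge1$. We take its output to be $t(F)-1$.
- A test switch then has $2t=F-4$. Lemma 6(c) gives all its players routes.

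In the wires between gadgets, let rival parents quote their own prices and let the sources best respond. In the binary trees that supply the sources, let everyone quote 1. A unilateral deviation in those trees changes no price and earns nothing. At histories where one of their nodes nevertheless has another price, continue with an arbitrary equilibrium.

Every outgoing copy is won by its source, so the revenue of a player in a gadget depends only on the quotes inside that gadget. No player therefore has a profitable deviation at any history, and the combined profile is subgame-perfect. Every player in it obtains a route with probability one. ∎

## F Proof of Proposition 1

The subgame that begins at stage $k$ depends on the history only through the vector $R$ of rewards at that stage. A *routing* from stage $k$ assigns to each later player either a parent or no route. There are finitely many routings. For a fixed routing, the revenue of each player at stage $k$ is a linear function, with integer coefficients, of $R$ and of the offers made at that stage.

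Let $E_k(R,T)$ say that some pure subgame-perfect equilibrium of this subgame has routing $T$. At the last stage this is trivial. For $k<K$, it holds exactly when there is a feasible profile of offers $a$ with two properties. Write $R(a)$ for the rewards that $a$ produces at stage $k+1$.

1. The routing $T$ agrees with $a$ at stage $k+1$, and $E_{k+1}$ holds for $R(a)$ and the rest of $T$.
2. For every feasible profile $a'$, there is a routing $T'$ such that $(a',T')$ satisfies property 1. Moreover, if $a'$ differs from $a$ only in the offers of one player, that player earns no more under $(a',T')$ than under $(a,T)$.

By backward induction, we can compute for each $T$ a formula of Presburger arithmetic that expresses $E_k(\cdot,T)$. The set in the proposition is defined by the disjunction of $E_1((r,\dots,r),T)$ over the spanning routings $T$. Presburger arithmetic is decidable, and the sets of positive integers that it defines are eventually periodic [15]. ∎
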